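# Exact and Fully Polynomial Randomized Algorithms for Group Fair Matching with Few Nested Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panda, Sharma, Louis and Nimbhorkar ask for an assignment of items to platforms that reaches a utility threshold and minimizes convex costs on platform loads and group counts. For laminar groups they give an additive approximation, which is exact when all utilities are equal. We remove the additive error for arbitrary binary-encoded edge utilities, provided few costs are nested. Let $h$ count the platform or group constraints that lie directly above a non-constant cost. We give two randomized algorithms for laminar groups, neither of which relaxes the threshold. The first is exact for integer marginal costs of absolute value at most $\Delta$, and takes time $2^{O(h)}\mathrm{poly}(|\mathcal I|,\Delta)$ on an instance $\mathcal I$. The second is a $(1+\varepsilon)$-approximation for arbitrary nonnegative convex costs, and takes time $2^{O(h)}\mathrm{poly}(|\mathcal I|,1/\varepsilon)$. For disjoint groups, both are polynomial for any number of platforms if only groups or only platforms carry costs, and for logarithmically many platforms if both do. The case of unrestricted $h$ remains open.

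## 1 Introduction

Group fairness in bipartite matching is usually expressed by quotas on the number of items of each group that a platform may receive. Panda et al. [1] replace quotas with convex penalties. A planner fixes the total utility that must be achieved, and asks for the matching of least penalty that achieves it.

Minimizing the penalty alone is a flow problem, and so is maximizing the utility alone. The combination is harder, because the best matching for a given threshold need not optimize any weighted sum of the two. The algorithm of [1] rounds a linear program and incurs an additive error. Algebraic algorithms for exact matching avoid this error, but their running time grows with the numerical values of the utilities. Rounding the utilities makes them fast but may violate the threshold.

We know of no earlier polynomial algorithm even for minimizing the sum of squared loads subject to a threshold on binary-encoded utilities.

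*We ask whether the least cost can be computed, or approximated arbitrarily well, in polynomial time while the utility threshold is met exactly.*

**Our Contributions:** The answer is yes, with randomization, when the groups are laminar and the nesting parameter $h$ of Section 2 is at most logarithmic.

- **An exact algorithm.** For integer costs with polynomially bounded increments, such as $x^2$, we find an optimal matching in polynomial time.
- **A fully polynomial approximation scheme.** For arbitrary nonnegative convex costs we come within a factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$. The exact problem is NP-hard already for $h=0$.
- **A scaling method for exact matching problems.** We keep a short algebraic sketch of the near-optimal solutions and read the utilities one bit at a time. The sketch is updated by solving ordinary assignment problems.

## 2 Our Problem and Results

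**Convex Cost Matching with Utilities (CCMU).** We are given a bipartite graph of items and $m$ platforms, integer edge utilities $u_{ip}$, and a threshold $\ell$, all in binary. A matching assigns each item to at most one adjacent platform.

Each platform $p$ has a list of *terms*. A term $a$ consists of a nonempty set $A_a$ of neighbors of $p$ and a tabulated function $f_a:\{0,\dots,|A_a|\}\to\mathbb Q\cup\{\infty\}$. In [1], these sets are the neighborhood of $p$ and its intersections with the groups. We assume that the sets of one platform are laminar. Terms with equal sets are merged, and identically zero terms may be omitted.

Each $f_a$ is convex. That is, it is finite exactly on a nonempty interval $[\mathrm{lo}_a,\mathrm{hi}_a]$, and its increments $\nabla f_a(s)=f_a(s)-f_a(s-1)$ are nondecreasing there. Infinite values express hard quotas.

Let $\nu_a$ be the number of items of $A_a$ matched to the platform of $a$. The cost of a matching is $\sum_a f_a(\nu_a)$. A matching is *feasible* if its cost is finite and its utility is at least $\ell$. Let $OPT$ be the least cost of a feasible matching.

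**Nesting.** The terms of a platform form a forest under inclusion. Call a term *priced* if its function takes two different finite values, and let
$$h=\text{the number of terms that have a priced child.}$$
For example:

1. With disjoint groups, arbitrary convex group costs and no platform costs, $h=0$.
2. With arbitrary convex platform costs and only hard quotas on laminar groups, $h=0$.
3. With disjoint groups and both kinds of cost, $h\le m$.

### 2.1 Results

Each algorithm below reports infeasibility when there is no solution. Its failure probability can be made at most $\delta$ at the price of a factor polynomial in $\log(1/\delta)$.

**Theorem 2.1.** *Let $\mathcal I$ be a laminar CCMU instance whose increments are integers of absolute value at most $\Delta$. A randomized algorithm finds a feasible matching of cost $OPT$ in time $2^{O(h)}\mathrm{poly}(|\mathcal I|,\Delta)$.*

**Theorem 2.2.** *Let $\mathcal I$ be any laminar CCMU instance, and let $C_0=\sum_a\min f_a$. For $\varepsilon>0$, a randomized algorithm finds a feasible matching of cost at most $OPT+\varepsilon(OPT-C_0)$ in time $2^{O(h)}\mathrm{poly}(|\mathcal I|,1/\varepsilon)$. For nonnegative costs, this is at most $(1+\varepsilon)OPT$.*

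Both theorems rest on the following problem.

**Sized Assignment.** We are given a simple bipartite graph between *agents* $L$ and *slots* $C$, with nonnegative integer edge weights $w$ in binary. Each slot $c$ has an integer size $r_c$. The slots are partitioned into $b$ *blocks*, with quotas summing to $|L|$. A set of slots is *balanced* if it meets each block in exactly its quota. Given $K$, find a minimum-weight matching of all agents onto a balanced set $S$ with $r(S)=K$.

**Theorem 2.3.** *Sized Assignment has a randomized algorithm whose running time is $2^{O(b)}$ times a polynomial in the input length and $R=\sum_c|r_c|$.*

For $b=1$, this is a knapsack problem in which the value of a set is its optimal assignment. Like the classical dynamic program for additive values, the algorithm is pseudo-polynomial in the sizes only.

**Hardness.** Two simple reductions explain the restrictions above.

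**Proposition 2.4.** *CCMU is NP-hard for $h=0$. A fully polynomial approximation scheme for disjoint groups and unrestricted $h$ would solve minimum-weight exact bipartite perfect matching with binary weights in polynomial time.*

## 3 Related Work

Sankar et al. [2] study matching under hard group quotas. Santhini et al. [3] meet several utility targets by allowing small capacity violations. The model, and the use of one unit of capacity per cost increment, are taken from [1].

Exact matching asks for a perfect matching with a prescribed number of red edges [4]. It has a randomized polynomial algorithm [5], which extends to linear matroids and to weights in unary [6]. These methods give approximation schemes that relax both criteria [7]. Recent preprints address derandomization [8, 9]. For the minimum-weight version with binary weights we know of no published polynomial algorithm; see [10] for related variants.

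Budgeted matching has a PTAS [11] and an EPTAS [12]. Shioura [13] gives a PTAS for maximizing a gross substitutes utility under budgets. None of these runs in time polynomial in $1/\varepsilon$. For matroids given by an oracle, fully polynomial schemes do not exist [14], so exchange axioms alone cannot give our results.

Several ideas in our proof have earlier sources. Reading optimal weights from the orders of determinants underlies valuated matroids [15], and bit scaling is standard [16]. Generic changes of coordinates in an exterior power are the basis of algebraic shifting [17]. Our count of sketch coordinates resembles the count of low-cone monomials in [18]. Recovering entries of a low-rank matrix from a few rows and columns is the idea of skeleton approximation [19].

## 4 Exact Matching Algorithm for Bounded Increments

We prove Theorems 2.1 and 2.3 in this section. We reduce CCMU to Sized Assignment, describe the algorithm, and then prove its lemmas.

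### 4.1 Network Construction

**Nodes.** There is a node for each term, and a root that is the parent of all maximal terms.

**Agents.** Each agent chooses one *option*, which leads to a node. Sizes and utilities are zero unless stated otherwise.

1. Each item $i$ is an agent. For every adjacent platform $p$, it has an option of utility $u_{ip}$. This leads to the smallest term of $p$ containing $i$, or to the root if there is none. A further option to the root leaves $i$ unmatched.
2. For each term $a$ and each integer $s$ with $\mathrm{lo}_a<s\le\mathrm{hi}_a$, there is an agent called a *token*. It has an option to $a$, and an option of size $\nabla f_a(s)$ to the parent of $a$.

**Loads.** Term $a$ must receive exactly
$$\mathrm{hi}_a-\sum_{a'\text{ child of }a}\mathrm{lo}_{a'}$$
agents. The root receives the rest.

**Lemma 4.1.** *Let $\kappa=\sum_a f_a(\mathrm{lo}_a)$. A choice of options with these loads and total size $K$ gives a matching of the same utility and cost at most $\kappa+K$. Every matching of finite cost arises from a choice for which equality holds.*

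If a load is negative or exceeds the number of options into its node, the instance is therefore infeasible.

**Slots.** Call the root and the $h$ terms with a priced child *hubs*. Every option of nonzero size leads to a hub.

Each option into a hub gets a private slot of the same size. The slots of a hub form a block whose quota is its load. Every other node gets as many slots as its load, each of size zero and adjacent to all agents with an option into that node. All these remaining slots form one block, which must be filled.

The weight of an edge is a large constant minus the utility of its option. We obtain a Sized Assignment instance with $b\le h+2$ and $R\le\Delta\cdot\mathrm{poly}(|\mathcal I|)$.

### 4.2 The Sketch and the Algorithm

**Encoding.** Let $\mathcal S$ be the family of balanced sets. Introduce an indeterminate $x_e$ for each edge. Let $\gamma$ be a $C\times C$ block-diagonal matrix with independent indeterminates inside the blocks. We work over
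$$\mathbb F=\mathbb F_2(x,\gamma),\qquad \mathcal O=\mathbb F[[t]],\qquad \mathbb K=\mathbb F((t)).$$
In characteristic two, the order of the rows of a determinant does not matter. For now, an arithmetic operation or zero test in $\mathbb F$ counts as one step. Randomness enters only when we simulate these steps.

For a $C\times L$ matrix $V$, let $V_S$ be its submatrix on the rows $S$. Let $U^w$ have entry $x_et^{w_e}$ at each edge $e$, and zeros elsewhere. Define $F_w\in\mathbb K^{\mathcal S}$ by
$$F_w(S)=\begin{cases}\det U^w_S&\text{if }r(S)=K,\\0&\text{otherwise.}\end{cases}$$
Different matchings give different monomials in $x$. Hence the lowest power of $t$ in $F_w$ is the optimal weight $v(w)$. Put $\Phi_w=t^{-v(w)}F_w$.

Let $N=2R+1$. Call $\Psi\in\mathbb K^{\mathcal S}$ *admissible* if

- its entries lie in $\mathbb F_2[x,t]$, and
- it is a $\mathbb K$-linear combination of at most $N$ vectors $(\det V_S)_{S\in\mathcal S}$, with each $V$ a matrix over $\mathbb K$.

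Choose distinct nonzero $y_1,\dots,y_N\in\mathbb F$. By interpolation, there are $\lambda_i$ with $\sum_i\lambda_iy_i^s=[s=K]$ for all $|s|\le R$. Then
$$F_w(S)=\sum_i\lambda_i\det\big(\mathrm{diag}(y_i^{r_c})\,U^w\big)_S.$$
So $t^{-v}F_w$ is admissible for every integer $v\le v(w)$.

The *transform* of any $\Psi\in\mathbb K^{\mathcal S}$ is
$$\widehat\Psi(X)=\sum_{S\in\mathcal S}\det\gamma[X,S]\;\Psi(S)\qquad(X\in\mathcal S).$$
Note that $\det\gamma[X,S]=0$ when $X$ is balanced and $S$ is not. By Cauchy–Binet, the transform sends $(\det V_S)_S$ to $(\det(\gamma V)_X)_X$, and the same formula with $\gamma^{-1}$ inverts it.

**Coordinates to keep.** Fix a balanced set $X_0$. It splits each block into two *lines*: the part inside $X_0$ and the part outside. Number the slots of each line $1,2,\dots$.

For $Z,Z'\subseteq C$, write $Z'\preceq Z$ if some injection sends each element of $Z'$ to an element of $Z$ on the same line with at least as large a number. If $Z$ has numbers $z_1<\dots<z_s$ on a line, its *gaps* there are $z_1,z_2-z_1,\dots,z_s-z_{s-1}$. Let $\mathrm{gap}(Z)$ be the product of its gaps on all lines, and put
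$$\mu(Z)=\max_{Z'\preceq Z}\mathrm{gap}(Z').$$

For balanced $X$, let $Z(X)=X\triangle X_0$. Say that $X'$ is *below* $X$ if $X'\ne X$ and $Z(X')\preceq Z(X)$. This is a strict partial order. Set
$$d=b+\lceil\log_2(N|C|)\rceil,\qquad k=2^{20}d,\qquad \Theta=2^{4k},$$
and define
$$\begin{aligned}
\mathcal B&=\{X\in\mathcal S:\ |Z(X)|\le k,\ \ \mu(Z(X))\le\Theta^{31}\},\\
\mathcal B^+&=\{X\in\mathcal S:\ |Z(X)|\le k+2,\ \ \mu(Z(X))\le|C|^2\Theta^{31}\}.
\end{aligned}$$
The *sketch* $\mathrm{sk}(\Psi)$ is the restriction of $\widehat\Psi$ to $\mathcal B$. Observe that $2^{O(d)}=2^{O(b)}\mathrm{poly}(R,|C|)$.

**Lemma 4.2.** *The families $\mathcal B\subseteq\mathcal B^+$ can be listed in time $2^{O(d)}$. The family $\mathcal B^+$ contains every balanced set below one of its members. It also contains every balanced set obtained from a member of $\mathcal B$ by exchanging one slot.*

**Lemma 4.3.** *For each $X\in\mathcal S\setminus\mathcal B$ there is a rectangular grid of distinct balanced sets, with $X$ in position $(1,1)$ and all other entries below $X$, that has the following property. For any admissible $\Psi$, let $Q$ be the matrix of values of $\widehat\Psi$ on the grid. Then there are vectors $\alpha,\beta$ over $\mathcal O$ with*
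$$\alpha_1=\beta_1=1,\qquad\alpha^{\mathsf T}Q=0,\qquad Q\beta=0.$$
*For $X\in\mathcal B^+$, the grid can be constructed in time $2^{O(d)}$.*

**Corollary 4.4.** *An admissible vector is zero modulo $t$ if and only if its sketch is.*

Let $D_e=x_e\,\partial/\partial x_e$. This is a derivation of $\mathbb F$, which we apply to power series coefficient by coefficient. It commutes with the transform.

For a slot $c$, let $\Psi^{c,1}$ agree with $\Psi$ on the sets containing $c$ and vanish on the others. Let $\Psi^{c,0}=\Psi-\Psi^{c,1}$. In the next two lemmas, all data are taken modulo $t^P$ for some $P\ge1$. The number of steps is $2^{O(d)}$ times a polynomial in $P$ and the input length.

**Lemma 4.5.** *The vectors $\Psi^{c,0}$ and $\Psi^{c,1}$ are admissible if $\Psi$ is. From $\mathrm{sk}(\Psi)$ one can then compute their sketches, together with matrices $T_0,T_1$ over $\mathbb F[t]/(t^P)$ such that*
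$$T_0+T_1=I,\qquad \mathrm{sk}(D_e\Psi^{c,i})=T_i\,\mathrm{sk}(D_e\Psi)\quad\text{for }i=0,1\text{ and all }e.$$

**Lemma 4.6.** *From $w$, $v(w)$ and $\mathrm{sk}(\Phi_w)$ one can compute $\mathrm{sk}(D_e\Phi_w)$ for any edge $e$.*

The algorithm builds up $w$ by doublings and unit increments. Since $F_w$ is multilinear in $x$,
$$F_{2w}(t)=F_w(t^2),\qquad F_{w+\mathbf 1_e}=F_w+(t-1)D_eF_w.\tag{1}$$
Let $P_0$ be the number of edges plus one.

> **Algorithm 1: Optimal weight for Sized Assignment**
>
> 1. Set $w'=0$, $v=0$ and $\sigma=\mathrm{sk}(F_0)$. If $\sigma=0$, report infeasibility.
> 2. For each bit position of $w$, starting with the most significant:
>    - Double $w'$ and $v$, and substitute $t^2$ for $t$ in $\sigma$.
>    - For each edge $e$ whose weight has a $1$ in this position:
>      - Compute $\sigma'=\mathrm{sk}(D_e\Phi_{w'})$ by Lemma 4.6.
>      - Replace $\sigma$ by $\sigma+(t-1)\sigma'$, and increase $w'_e$ by one.
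>      - If $\sigma\equiv0\pmod t$, divide $\sigma$ by $t$ and increase $v$ by one.
>    - Truncate $\sigma$ modulo $t^{P_0}$.
> 3. Return $v$.

**Proof Sketch:** A doubling turns $P_0$ known coefficients into $2P_0$, and each increment loses at most one. So the precision never runs out.

The grids of Lemma 4.3 have low rank, and the symmetry of $\gamma$ lets us solve for their corner entries without dividing by $t$. The sketch therefore determines the whole vector with no loss of precision.

The main difficulty is that the coordinates record which slots are used, while the weights belong to edges. To update an edge, we differentiate the grid relations. This gives linear equations connecting the unknown sketch of $D_e\Phi_w$ to single coordinates of that vector. Each coordinate is an ordinary assignment problem, and an adaptive search finds enough independent equations.

### 4.3 Detailed Proof of Correctness

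**Proof of Lemma 4.1.** Let $n_a$ be $\mathrm{lo}_a$ plus the number of tokens of $a$ sent to its parent. Let $i_a$ be the number of items sent to $a$. Node $a$ receives
$$i_a+\sum_{a'\text{ child of }a}(n_{a'}-\mathrm{lo}_{a'})+(\mathrm{hi}_a-n_a)$$
agents. Its load is thus correct exactly when $n_a=i_a+\sum_{a'}n_{a'}$. By induction from the leaves, all loads are correct exactly when $n_a=\nu_a$ for all $a$.

By convexity, any $\nu_a-\mathrm{lo}_a$ tokens of $a$ sent to the parent have total size at least $f_a(\nu_a)-f_a(\mathrm{lo}_a)$. The tokens $\mathrm{lo}_a+1,\dots,\nu_a$ attain this value. ∎

**Proof of Lemma 4.2.** The number of sequences of $s$ positive integers with product at most $G$ is at most
$$\sum_{g_1,\dots,g_s\ge1}\Big(\frac{G}{g_1\cdots g_s}\Big)^2\le 2^sG^2.$$
A set of at most $k+2$ slots is determined by its gaps and by its cardinalities on the $2b$ lines. There are at most $2^{2b+k+2}$ choices of cardinalities. Since $\mathrm{gap}\le\mu$, there are $2^{O(d)}$ candidates for $Z(X)$, which can be listed by backtracking. Dynamic programming along each line computes $\mu$ and a set attaining it.

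Both $|Z|$ and $\mu(Z)$ are monotone under $\preceq$, which gives the second claim.

An exchange adds at most two elements to $Z(X)$. For the last claim it therefore suffices to show $\mu(Z\cup\{c\})\le|C|\,\mu(Z)$. Let $Z'\preceq Z\cup\{c\}$. If $Z'$ avoids the line of $c$, then $Z'\preceq Z$. Otherwise, delete its highest element on that line to obtain $Z''$. On that line, the $i$-th highest element of $Z''$ is at most the $(i+1)$-th highest of $Z\cup\{c\}$, and hence at most the $i$-th highest of $Z$. So $Z''\preceq Z$, and $\mathrm{gap}(Z')\le|C|\,\mathrm{gap}(Z'')$. ∎

Before proving Lemma 4.3, we need a rank bound. Write $B(q,j)=\sum_{i\le j}\binom qi$.

**Lemma 4.7.** *Let $W$ be a $C\times L$ matrix, let $H\subseteq C$ have size $q$, and let $S^*\subseteq C\setminus H$. Consider the sets $S\subseteq C\setminus H$ with $|S|=|S^*|$ and $|S\setminus S^*|\le j$, and the sets $Y\subseteq H$ of size $|L|-|S^*|$. The matrix $(\det W_{S\cup Y})_{S,Y}$ has rank at most $B(q,j)^2$.*

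*Proof.* The claim is a collection of polynomial identities in the entries of $W$, so we may take these to be indeterminates. Multiplying $W$ on the right by an invertible matrix scales all determinants equally. We may thus write $W=(A\mid E)$ with $W_{S^*}=(I\mid0)$. Each $E_Y$ is invertible, since $\det W_{S^*\cup Y}\ne0$.

Let $J_Y$ be the $|Y|\times q$ matrix equal to $E_Y^{-1}$ in the columns $Y$ and zero elsewhere. Taking a Schur complement gives
$$\det W_{S\cup Y}=\det E_Y\cdot\det(A_S-E_SJ_YA_H).$$
The matrix $E_S$ has at most $j$ nonzero rows. Expand the last determinant by multilinearity in its rows, then apply Laplace expansion and Cauchy–Binet. The result is a linear combination of the minors of $J_Y$ of order at most $j$, with coefficients depending only on $S$. There are at most $\sum_{i\le j}\binom qi^2\le B(q,j)^2$ such minors. ∎

**Proof of Lemma 4.3.** Let $Z=Z(X)$. We use two kinds of *cells*:

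- **(a)** an element of $Z$, together with lower-numbered elements of its line that are not in $Z$;
- **(b)** an element of $X\setminus X_0$, together with elements of $X_0\setminus X$ from the same block.

A cell $\Gamma$ has exactly one element inside $X$ or exactly one outside. So it has $|\Gamma|$ subsets of size $|\Gamma\cap X|$, which we call its *states*. Any two states differ by one exchange, and the permutations of $\Gamma$ act transitively on them.

Replacing $X\cap\Gamma$ by another state either lowers an element of $Z$ or deletes two. Hence, for disjoint cells, every choice of states gives either $X$ or a balanced set below $X$.

We will choose disjoint *row cells* and *column cells*. The rows of the grid are the choices of states in the row cells, and likewise for the columns. Outside the cells, every set in the grid agrees with $X$. The states of $X$ come first. If there are $j$ row cells, and the column cells have total size $q$, then Lemma 4.7 gives
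$$\operatorname{rank}Q\le N\,B(q,j)^2.\tag{2}$$
We arrange that both dimensions of $Q$ exceed this bound.

*Case 1: $|Z|>k$.* In each block, $X\setminus X_0$ and $X_0\setminus X$ have equal sizes, and $|X_0\setminus X|>2^{19}d$. So there are at least $32d-b\ge17d$ disjoint cells of kind (b), each of size $2^{14}+1$.

Take $d$ of them as row cells. Shrink $16d$ others to size two and take them as column cells. The grid has more than $2^{14d}$ rows and exactly $2^{16d}$ columns. Since $B(32d,d)\le(32\mathrm e)^d$, the bound (2) is at most $2^d(32\mathrm e)^{2d}<2^{14d}$.

*Case 2: $|Z|\le k$.* There is $Z'\preceq Z$ with $\mathrm{gap}(Z')>\Theta^{31}$. Let $\iota:Z'\to Z$ be the injection. For $z\in Z'$, let $I_z$ be the interval of its line that ends at $z$ and has length equal to the gap at $z$. These intervals are disjoint, so the sets
$$\Gamma_z=(I_z\setminus Z)\cup\{\iota(z)\}$$
are disjoint cells of kind (a). For $0\le c\le g$ we have $(g-c+1)2^c\ge(g-c+1)(c+1)\ge g$. Hence $|\Gamma_z|\ge|I_z|\,2^{-|I_z\cap Z|}$, and the product of the cell sizes exceeds $\Theta^{31}/2^k\ge\Theta^{30}$.

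Let these sizes be $g_1\ge g_2\ge\cdots$. There are at most $k$ of them, and each is at most $|C|\le\Theta$. Let $j$ be least with $g_1\cdots g_j\ge\Theta^5$. This product is less than $\Theta^6$. Therefore $g_i<\Theta^{6/j}$ for $i>j$, and $\prod_{i>j}g_i>\Theta^{24}$.

Take the first $j$ cells as row cells, and put $s=\lceil\Theta^{1/j}\rceil$. Shrink each remaining cell to size $\min(g_i,s)\ge g_i^{1/6}$, keeping its element of $Z$, and take these as column cells. The grid has at least $\Theta^5$ rows and more than $\Theta^4$ columns. Since $q\le ks$,
$$B(q,j)\le s^j(1+1/s)^q\le s^j\mathrm e^k.$$
As $s\le2\Theta^{1/j}$, the bound (2) is at most $N\mathrm e^{2k}\cdot4^j\cdot\Theta^2\le\Theta^4$.

*The relations.* In both cases, some nonzero $\alpha$ over $\mathbb K$ satisfies $\alpha^{\mathsf T}Q=0$. Divide it by an entry of least order in $t$. Its entries now lie in $\mathcal O$, and the entry of some row equals $1$.

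Let $\pi$ permute the slots within each row cell so as to send that row to the first row. The substitution $\gamma_{cc'}\mapsto\gamma_{\pi(c)c'}$ is an automorphism of $\mathcal O$. It fixes the entries of $\Psi$, which do not involve $\gamma$. So it sends $\widehat\Psi(X')$ to $\widehat\Psi(\pi X')$, and thereby permutes the rows of $Q$. Applying it to the relation gives a relation over $\mathcal O$ whose first coefficient is $1$. The same argument for the columns gives $\beta$.

Finally, for $X\in\mathcal B^+$ the grid lies in $\mathcal B^+$ by Lemma 4.2, which gives the time bound. ∎

**Proof of Corollary 4.4.** By Lemma 4.3, each $\widehat\Psi(X)$ with $X\notin\mathcal B$ is an $\mathcal O$-linear combination of values below $X$. If the sketch vanishes modulo $t$, then by induction so does $\widehat\Psi$. The transform is invertible over $\mathbb F$, so $\Psi$ vanishes modulo $t$. The converse is immediate. ∎

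**Proof of Lemma 4.5.** *Admissibility.* It suffices to treat one vector $(\det V_S)_S$. Zeroing row $c$ of $V$ keeps exactly the sets that avoid $c$. To keep the sets containing $c$, we may assume row $c$ is nonzero. Make it $(1,0,\dots,0)$ by column operations, which scale all determinants equally. Then zero the other entries of the first column.

*Extending the sketch.* Process the sets $X\in\mathcal B^+\setminus\mathcal B$ from the bottom up. When we reach $X$, every entry of its matrix $Q$ is known modulo $t^P$ except $Q_{11}$.

Find $\tilde\alpha$ over $\mathbb F[t]/(t^P)$ such that $\tilde\alpha_1=1$ and $\tilde\alpha^{\mathsf T}Q\equiv0$ in all columns but the first. This is a linear system over $\mathbb F$, and Lemma 4.3 shows that it has a solution. By the same lemma, the first column is an $\mathcal O$-linear combination of the others. So $\tilde\alpha^{\mathsf T}Q\equiv0$ holds there too, and this determines $Q_{11}$ modulo $t^P$.

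*Extending the derivative.* Now find $\tilde\beta$ with $\tilde\beta_1=1$ and $Q\tilde\beta\equiv0$. Applying $D_e$ to $\tilde\alpha^{\mathsf T}Q\equiv0$ gives
$$(D_e\tilde\alpha)^{\mathsf T}Q+\tilde\alpha^{\mathsf T}(D_eQ)\equiv0.$$
Multiplying on the right by $\tilde\beta$ removes the first summand:
$$\tilde\alpha^{\mathsf T}(D_eQ)\tilde\beta\equiv0\pmod{t^P}.\tag{3}$$
The coefficient of $D_eQ_{11}=\widehat{D_e\Psi}(X)$ in (3) is $1$. By induction, for every $X\in\mathcal B^+$ we obtain an explicit linear form that expresses $\widehat{D_e\Psi}(X)$ in terms of $\mathrm{sk}(D_e\Psi)$. Computing these forms uses only $\tilde\alpha$ and $\tilde\beta$, and requires no differentiation.

*Splitting.* For every $\Psi\in\mathbb K^{\mathcal S}$, admissible or not,
$$\widehat{\Psi^{c,1}}(X)=\sum_{c'\in X}\ \sum_{c''\notin X\setminus\{c'\}}\gamma_{c'c}\,(\gamma^{-1})_{cc''}\;\widehat\Psi(X-c'+c''),\tag{4}$$
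where $c'$ and $c''$ range over the block of $c$.

To prove (4), note that both sides are linear in $\Psi$ and that unit vectors have the form $(\det V_S)_S$. So assume $\Psi$ has this form. Multiplying row $c$ of $V$ by $1+s$, for a new indeterminate $s$, turns $\Psi$ into $\Psi+s\Psi^{c,1}$. It turns $\gamma V$ into $(I+sG)\gamma V$, where $G_{c'c''}=\gamma_{c'c}(\gamma^{-1})_{cc''}$. Comparing coefficients of $s$ gives (4).

For $X\in\mathcal B$, the right side of (4) uses only sets of $\mathcal B^+$. Substituting the extended values gives $\mathrm{sk}(\Psi^{c,1})$. Applying (4) to $D_e\Psi$ and substituting the linear forms gives $T_1$. Subtraction gives $\mathrm{sk}(\Psi^{c,0})$ and $T_0=I-T_1$. ∎

**Proof of Lemma 4.6.** *Single coordinates.* We first show how to compute $D_e\Phi_w(S)$ modulo $t^P$ for a given balanced $S$. It is zero if $r(S)\ne K$ or if $L$ cannot be matched onto $S$.

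Otherwise, solve the assignment problem between $L$ and $S$, and let $v_S\ge v(w)$ be its optimum. The Hungarian method also gives integer potentials $p$ on $L\cup S$ that sum to $v_S$ and satisfy $p_i+p_c\le w_{ic}$ on all edges between $L$ and $S$ [20, Chapter 17]. Let $U'$ have entries $x_{ic}t^{w_{ic}-p_i-p_c}$ on these edges. Then
$$D_e\Phi_w(S)=t^{v_S-v(w)}\big(\det U'-\det U'|_{x_e=0}\big).$$
All exponents are nonnegative, so we may reduce the entries modulo $t^P$ first. Determinants over a commutative ring take polynomially many ring operations [21].

*Finding equations.* Let $z=\mathrm{sk}(D_e\Phi_w)$ be the unknown vector. We collect linear equations for $z$ over $\mathbb F[t]/(t^P)$ whose coefficient rows are independent modulo $t$. Suppose we have fewer than $|\mathcal B|$. Choose a nonzero $\xi\in\mathbb F^{\mathcal B}$ that all current rows annihilate modulo $t$.

Start with $\Psi=\Phi_w$ and $T=I$. We maintain $\mathrm{sk}(\Psi)$ and the invariants
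$$\mathrm{sk}(D_e\Psi)=Tz,\qquad T\xi\not\equiv0\pmod t.$$
For each slot $c$ in turn, apply Lemma 4.5. Since $T_0+T_1=I$, some $i\in\{0,1\}$ has $T_iT\xi\not\equiv0\pmod t$. Replace $\Psi$ by $\Psi^{c,i}$ and $T$ by $T_iT$. Both invariants are preserved.

At the end, let $S$ be the set of slots for which we chose $i=1$. If $S$ is not balanced, then $\Psi=0$ and $Tz=0$. Otherwise $\Psi$ is supported on the single set $S$, and
$$Tz=D_e\Phi_w(S)\cdot\big(\det\gamma[X,S]\big)_{X\in\mathcal B}.$$
In either case we can compute $Tz$. Some row of $T$ does not annihilate $\xi$ modulo $t$, so it gives a new independent equation.

After $|\mathcal B|$ rounds, the coefficient matrix is invertible modulo $t$, and hence over $\mathbb F[t]/(t^P)$. We solve for $z$. ∎

**Proof of Theorem 2.3.** *Initialization.* By Cauchy–Binet, $\widehat{F_0}(X)$ is the coefficient of $y^K$ in $\det(\gamma\,\mathrm{diag}(y^{r_c})\,U^0)_X$. This takes polynomially many steps for each $X\in\mathcal B$. By Corollary 4.4, the sketch is zero exactly when there is no solution.

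*The invariant.* Before each increment, $v=v(w')$ and $\sigma$ equals $\mathrm{sk}(\Phi_{w'})$ to the current precision. By (1), a doubling preserves this and raises the precision from $P_0$ to $2P_0$.

An increment turns $\sigma$ into the sketch of the admissible vector $t^{-v}F_{w'+\mathbf 1_e}$. The new optimum is $v$ or $v+1$, and by Corollary 4.4 the test in Algorithm 1 determines which. Division by $t$ loses one unit of precision. There are fewer than $P_0$ increments per bit position, so the precision stays above $P_0$ until the truncation.

Thus Algorithm 1 returns $v(w)$. To find a matching, delete each edge in turn and restore it if the optimum changes.

*Simulating $\mathbb F$.* The whole computation is deterministic and uses at most $\tau=2^{O(d)}\mathrm{poly}(\text{input length})$ field operations and zero tests, starting from $0$, $1$ and the indeterminates. Regard every computed element as an unreduced fraction. Each operation at most doubles the largest degree. So there are at most $2\tau$ numerators and denominators, each of degree at most $2^\tau$.

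Construct the field $\mathbb F_{2^s}$ with $s=\tau+\lceil\log_2(2\tau/\delta)\rceil$, which takes time polynomial in $s$ [22]. Substitute independent uniform elements of it for the indeterminates. A nonzero polynomial of degree at most $2^\tau$ vanishes at this point with probability at most $2^{\tau-s}$ [23]. So with probability at least $1-\delta$, all nonzero numerators and denominators stay nonzero. The numerical run then takes the same branches and returns the same matching.

Each operation costs $\mathrm{poly}(s)$ bit operations. We stop any run that divides by zero or exceeds the step bound. ∎

**Proof of Theorem 2.1.** Apply Theorem 2.3 to the instance of Section 4.1 for every integer $K$ with $|K|\le R$. Take the least $K$ whose optimal assignment has utility at least $\ell$. By the second part of Lemma 4.1, such a $K$ exists whenever the instance is feasible, and $\kappa+K\le OPT$. By the first part, the resulting matching is feasible and costs at most $\kappa+K$. ∎

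## 5 Approximation Scheme for Arbitrary Convex Costs

We round the costs and leave the utilities untouched.

**Proof of Theorem 2.2.** Fix a minimizer $z_a$ of each $f_a$. Say that a count $\nu$ *crosses* the increments $\nabla f_a(s)$ with $\min(\nu,z_a)<s\le\max(\nu,z_a)$. By convexity, $f_a(\nu)-f_a(z_a)$ is the sum of their absolute values.

Let $\rho$ be the largest absolute increment crossed by a fixed optimal matching, or zero if there is none. Then $\rho\le OPT-C_0$. There are polynomially many candidates for $\rho$, and we try them all.

Let $\eta\ge1$ bound the total number of increments, and put $\theta=\varepsilon\rho/\eta$. Define $g_a$ to be finite exactly at the counts in $[\mathrm{lo}_a,\mathrm{hi}_a]$ that cross no increment of absolute value above $\rho$. These form an interval containing $z_a$. Set $g_a(z_a)=0$, and let $\nabla g_a$ be $\nabla f_a/\theta$ rounded toward zero. If $\rho=0$, set $g_a=0$ on this interval.

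Rounding toward zero is monotone, so $g_a$ is convex. Its increments are integers of absolute value at most $\eta/\varepsilon$. No unpriced term becomes priced, so $h$ does not increase. Every matching $\mathcal M$ of finite $g$-cost satisfies
$$\theta\,g(\mathcal M)\le f(\mathcal M)-C_0\le\theta\,g(\mathcal M)+\varepsilon\rho,$$
where $f(\mathcal M)$ and $g(\mathcal M)$ are its total costs.

For the correct $\rho$, the fixed optimal matching has finite $g$-cost. Theorem 2.1 applied to $g$ therefore returns a feasible matching of original cost at most $OPT+\varepsilon\rho$. We output the cheapest feasible matching found over all candidates. ∎

## 6 Hardness

**Proof of Proposition 2.4.** Give each item $i$ a private platform with cost $c_ix$ and utility $u_i$. Then $h=0$, and CCMU is the NP-hard minimum knapsack problem.

For the second claim, take a bipartite graph with $n$ vertices on each side, red and blue edges, integer weights $w$, and a target of $K$ red edges. Let each platform have cost zero at load one and infinite cost otherwise. Make each item its own group. This group has cost $x$ at a platform if the edge between them is red, and no cost otherwise. The matchings of finite cost are the perfect matchings, and their cost is their number of red edges.

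Choose $W>2\sum_e|w_e|$. Give red edges utility $W-w_e$ and blue edges utility $-w_e$. An approximation scheme with $\varepsilon<1/n$ solves this instance exactly. Binary search on $\ell$ then finds a perfect matching of maximum utility among those with at most $K$ red edges. If any perfect matching has exactly $K$ red edges, the one found does too, and it has minimum weight among them. ∎

## 7 Limitations and Future Work

We do not obtain a polynomial algorithm for the full model of [1], in which every platform may carry both a load cost and group costs. By Proposition 2.4, that case contains minimum-weight exact matching with binary weights. In our proof, the dependence on $h$ arises because $\gamma$ may mix slots only within a block.

The degrees of our polynomials are very large, so the results classify complexity and do not give a practical method. We also leave open whether the algorithms can be derandomized. Arbitrarily overlapping groups, for which [1] rules out any multiplicative approximation unless P = NP, are outside our scope.
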